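# The Communication–Computation Trade-off in Personalized Federated Learning: Lower Bounds and Near-Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixing formulation of personalized federated learning with finite-sum local losses. Hanzely, Hanzely, Horváth and Richtárik proved that it requires $\Omega(\sqrt{\min\{L,\lambda\}/\mu}\,\log\frac1\varepsilon)$ communication rounds. We first strengthen their theorem to a lower bound that also depends on the number of local gradient evaluations. The new bound can exceed theirs by an arbitrarily large factor, and it shows that optimal communication and optimal computation are in general incompatible. We then match the bound, up to logarithmic factors, for every pair of budgets. The main tool is a new nested accelerated variance-reduced method, which also lowers the best known local complexity by a factor of up to $\sqrt{\min\{n,\lambda/\mu\}}$ with $n$ clients.

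## 1 Introduction

In federated learning (FL), $n$ clients train on their own data and occasionally exchange information through a server. The classical goal is one model that minimizes the average of the local losses $f_1,\dots,f_n$. When the data differ across clients, it may be better to give each client its own model. The mixing formulation of Hanzely and Richtárik [2] does so and charges for disagreement:

$$
\min_{x=[x_1,\dots,x_n]\in\mathbb R^{nd}}\ F(x):=\frac1n\sum_{i=1}^n f_i(x_i)+\frac{\lambda}{2n}\sum_{i=1}^n\|x_i-\bar x\|^2,
\qquad f_i=\frac1m\sum_{j=1}^m\tilde f_{ij}. \tag{1}
$$

Here $\bar x=\frac1n\sum_i x_i$. Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and each summand $\tilde f_{ij}$ is convex and $\tilde L$-smooth. We assume throughout that $n\ge2$, $\lambda\ge\mu>0$ and $2\mu\le L\le\tilde L\le mL$. The last two inequalities lose no generality. We write $\kappa=L/\mu$ and $\tilde\kappa=\tilde L/\mu$.

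The main theorem of Hanzely, Hanzely, Horváth and Richtárik [1, Theorem 3.1] says that span-respecting algorithms need $\Omega(R_0\log\frac1\varepsilon)$ communication rounds to solve (1), where

$$R_0:=\sqrt{\min\{L,\lambda\}/\mu}.$$

This is attained when local work is free. For local work, [1] gives a lower bound of order $m+\sqrt{m\tilde\kappa}$ summand gradients per client, under a symmetry restriction on the algorithm. Its method AL2SGD+ needs one tuning for communication and another for computation. The decentralized extension in [3] has the same feature, and [4] leaves an analogous question of simultaneous optimality open for a more general objective.

We ask how many rounds are needed when each client may evaluate only $T$ summand gradients.

## 2 Contributions

The answer involves an *effective number of clients* $\nu$ and two further quantities:

$$
\nu:=\frac{n(\lambda+\mu)}{\lambda+n\mu}=\Theta\Big(\min\Big\{n,\frac\lambda\mu\Big\}\Big),\qquad
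T_0:=m+\sqrt\kappa+\sqrt{\frac{m\tilde\kappa}{\nu}},
$$

$$
G(R,T):=\frac{R}{\sqrt\kappa}+\sqrt{\frac{RT}{\tilde\kappa}}+\frac{T}{\sqrt{m\tilde\kappa}}.
$$

- We prove a *stronger lower bound on communication* (Theorem 3.1). An algorithm that reaches accuracy $\varepsilon$ with $R$ rounds and $T$ local calls must satisfy $G(R\log_2n,T)=\Omega(\log\frac1\varepsilon)$, in addition to the bound of [1]. The new condition does not weaken as $\lambda$ decreases.

- We find the *local complexity without the symmetry restriction*. It is governed by $T_0$ for every $\lambda\ge\mu$ (Theorems 3.3 and 4.1). This includes the range $\lambda>\tilde L$, which was left open in [1].

- We design a method, NEST, whose *local work decreases like $\tilde\kappa/R$* as it is given more rounds (Theorem 4.1).

- Together, these results **determine the whole trade-off up to logarithmic factors** (Theorem 4.3). A pair of budgets suffices if and only if $R\gtrsim R_0$, $T\gtrsim T_0$ and $G(R,T)\gtrsim1$.

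| Algorithm | Rounds | Local calls |
|---|---|---|
| IAPGD + Katyusha [1] | $\sqrt{\lambda/\mu}$ | $\tilde O(m\sqrt{\lambda/\mu}+\sqrt{m\tilde\kappa})$ |
| AL2SGD+ [1], separate tunings | $\sqrt{\min\{\tilde L,\lambda\}/\mu}$ | $m+\sqrt{m(\tilde L+\lambda)/\mu}$ |
| ARDM [3], separate tunings | $\sqrt{\lambda/\mu}$ | $m+\sqrt{m\tilde\kappa}$ |
| Minibatch NEST (new) | $\sqrt\kappa$ | $T_0$ |
| Local NEST (new), any $N\ge\sqrt{\lambda/\mu}$ | $N$ | $T_0+N+\tilde\kappa\log^3(2N)/N$ |

*Table 1. Upper bounds for (1), with constants and a factor $\log\frac1\varepsilon$ omitted.*

**Optimality.** Table 2 restates the characterization as a function of the local budget. Its middle row is where the lower bound of [1] can fail to be tight.

| Local budget | Rounds necessary and sufficient |
|---|---|
| $T\ll T_0$ | no number suffices |
| $T_0\lesssim T\ll\sqrt{m\tilde\kappa}$ | $\max\{R_0,\ \min\{\sqrt\kappa,\ \tilde\kappa/T\}\}$ |
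| $T\gtrsim m+\sqrt{m\tilde\kappa}$ | $R_0$ |

*Table 2. Communication complexity of (1), up to logarithmic factors in both columns.*

**Remark 2.1.** Take $m=n$, $\lambda=n\mu$ and $\tilde L=L\ge n^3\mu$, with $n$ large. Then $R_0=\sqrt n$ and $T_0=\Theta(\sqrt\kappa)$, and each is attainable on its own. By Corollary 3.2, every method with $O(T_0\log\frac1\varepsilon)$ local calls needs $\Omega(\frac{\sqrt\kappa}{\log n}\log\frac1\varepsilon)$ rounds. The ratio of this number to the bound of [1] tends to infinity with $\kappa$.

## 3 Lower complexity bounds

We use the summand gradient oracle and the span restriction of [1], and we allow arbitrary randomization.

**Assumption 3.1.** Client $i$ holds a subspace $S_i$, initially $\operatorname{span}(x_i^0)$. The algorithm performs a sequence of operations of two kinds.

- In a *local call*, every client $i$ selects $y_i\in S_i$ and an index $j_i$, and adds $\nabla\tilde f_{ij_i}(y_i)$ to $S_i$.
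- In a *communication round*, every $S_i$ is replaced by $S_1+\dots+S_n$.

The output $\hat x$ satisfies $\hat x_i\in S_i$. All choices are measurable functions of the problem parameters, $x^0$, a random seed, and the past oracle answers of all clients.

As in [1], a local call is one parallel step of all clients. An *$(R,T)$-algorithm* satisfies Assumption 3.1 and, on every instance, uses at most $R$ rounds and $T$ local calls in expectation. Its error is

$$\operatorname{err}:=\mathbb E\big[\|\hat x-x^\star\|^2/\|x^0-x^\star\|^2\big],$$

where $x^\star$ minimizes $F$.

### 3.1 Lower complexity bounds on the communication

**Theorem 3.1.** For all $R,T\ge0$ there is a finitely supported distribution over quadratic instances of (1), with $x^0=0$, on which every $(R,T)$-algorithm has

$$
\operatorname{err}\ \ge\ \frac1{32}\exp\Big(-\min\Big\{\frac{10(R+1)}{R_0},\ \ 34\,G(R\log_2n,\,T)\Big\}\Big). \tag{2}
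$$

The first entry of the minimum is the theorem of [1], up to constants; we include a short proof of it. The second entry is new.

**Corollary 3.2.** Let $\varepsilon\le2^{-10}$ and $T\le\frac1{204}\sqrt{m\tilde\kappa}\log\frac1\varepsilon$. An $(R,T)$-algorithm with $\operatorname{err}\le\varepsilon$ on all instances has

$$
R=\Omega\Big(\frac{1}{\log n}\min\Big\{\sqrt\kappa\,\log\frac1\varepsilon,\ \frac{\tilde\kappa}{T}\log^2\frac1\varepsilon\Big\}\Big).
$$

Indeed, (2) gives $G(R\log_2n,T)\ge\frac1{68}\log\frac1\varepsilon$. One of the first two terms of $G$ is therefore at least $\frac1{204}\log\frac1\varepsilon$.

### 3.2 Lower complexity bounds on the local computation

**Theorem 3.3.** For every $T\ge0$ there is a finitely supported distribution over quadratic instances, with $x^0=0$, on which every $(R,T)$-algorithm, whatever $R$ is, has

$$
\operatorname{err}\ \ge\ \frac12\exp\Big(-\min\Big\{\frac{6T}{\sqrt\kappa},\ \ 23\,T\sqrt{\frac{\nu}{m\tilde\kappa}},\ \ \frac{8T}{m}\log\Big(2+\frac{8m\nu}{\tilde\kappa}\Big)\Big\}\Big).
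$$

The larger bound of order $\sqrt{m\tilde\kappa}$ in [1] concerns symmetric algorithms whose clients share a seed. A footnote there suggests that this restriction is unnecessary. Theorem 4.1 shows that it is necessary when all clients have the same constants $\mu$ and $\tilde L$. The footnote also mentions clients of different scales, which form a different function class.

## 4 Optimal algorithms

It is convenient to rescale (1). Put

$$
f(x)=\sum_if_i(x_i),\quad (Qx)_i=x_i-\bar x,\quad r(x)=\tfrac\lambda2\|Qx\|^2,\quad \Phi=f+r=nF,\quad M=\mu I+\lambda Q.
$$

We write $\|x\|_V^2=\langle x,Vx\rangle$, and $\operatorname{dg}(V)=\beta$ if all $n$ diagonal blocks of $V$ equal $\beta I$. The function $\Phi$ is $1$-strongly convex in $\|\cdot\|_M$. Since $Q$ is an orthogonal projection,

$$
\operatorname{dg}(M^{-1})=\frac1{n\mu}+\frac{n-1}{n(\mu+\lambda)}=\frac1{\nu\mu}. \tag{3}
$$

Thus, in the dual norm, noise that is independent across clients is reduced by the factor $\nu$. Applying $Q$ or $M^{-1}$ takes one round.

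We use the SVRG-type estimator [12] $\operatorname{Diff}_b(x,x')$ of $\nabla f(x')-\nabla f(x)$. Its $i$-th block averages $\nabla\tilde f_{ij}(x_i')-\nabla\tilde f_{ij}(x_i)$ over $b$ fresh uniform indices $j$. All indices, including those of different clients, are independent. If $b\ge m$, the difference is computed exactly instead. The cost is $2\min\{b,m\}$ local calls.

### 4.1 Nested accelerated variance reduction (NEST)

The state of the method consists of a weight $A$, two points $x,z$, and an estimate $g$ of $\nabla f(x)$. The basic step is an accelerated step with an inner loop in the style of gradient sliding [11].

> **Algorithm 1: $\operatorname{Step}_0(A,x,z,g)$**, with parameters $a=a_0$, $B$, $K$, $b$
>
> 1. Set $y=v^0=(Ax+az)/(A+a)$ and compute $Qy$.
> 2. For $k=0,\dots,K-1$, set
> $$g^k=g+\operatorname{Diff}_b(x,v^k),\qquad v^{k+1}=\frac{y+Kv^k-B^{-1}(g^k+\lambda Qy)}{K+1}.$$
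> 3. Return $x^+=\frac1K\sum_{k=1}^Kv^k$ and $z^+=z-aM^{-1}B(2y-x^+-v^K)$.

We use two variants, each needing at most two rounds:

$$
\begin{aligned}
\text{minibatch:}\quad &B=\tfrac{1}{2a^2}M, && K=1, && b=\lceil8\tilde\kappa a^2/\nu\rceil;\\
\text{local:}\quad &B=\tfrac{\mu}{2a^2}I, && K=\lceil8\tilde\kappa a^2\rceil, && b=1.
\end{aligned} \tag{4}
$$

Local steps do not average the error in $g$ across clients, and recomputing $g$ exactly at every step is too expensive. We therefore update $g$ along a binary tree, with small batches for short moves and large batches for long ones.

> **Algorithm 2: $\operatorname{Step}_{l+1}(A,x,z,g)$**, with parameters $a_l$, $\eta_l$, $b_l$
>
> 1. Compute $(x^1,z^1)=\operatorname{Step}_l(A,x,z,g)$.
> 2. Set $A'=A+(1-\eta_l)a_l$ and
> $$x'=\frac{(1-\eta_l)(A+a_l)x^1+\eta_lAx}{A'},\qquad z'=(1-\eta_l)z^1+\eta_lz.$$
> 3. Set $g'=g+\operatorname{Diff}_{b_l}(x,x')$.
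> 4. Return $\operatorname{Step}_l(A',x',z',g')$.

Nested reference points were introduced for nonconvex problems in [10]. Line 2 is a multilevel analogue of the negative momentum of Katyusha [9]. It gives up a fraction $\eta_l$ of the progress in order to pay for the sampling error of line 3.

One *epoch* of NEST maps $x$ to the first output of $\operatorname{Step}_J(1,x,x,\nabla f(x))$. The depth $J$ and all other parameters are determined by one number $N\ge1$; see Appendix B.

**Theorem 4.1.** In each of the following cases, an epoch returns $x^+$ with $\mathbb E[F(x^+)-F(x^\star)]\le\frac12(F(x)-F(x^\star))$.

(a) Minibatch NEST with $N=\sqrt\kappa$. The epoch uses $O(\sqrt\kappa)$ rounds and $O(T_0)$ local calls.

(b) Local NEST with any $N\ge\sqrt{\lambda/\mu}$. The epoch uses $O(N)$ rounds, and its number of local calls is
$$O\Big(m+\sqrt{\frac{m\tilde\kappa}{\nu}}+N+\frac{\tilde\kappa\log^3(2N)}{N}\Big).$$

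To pass to distances, begin with one proximal gradient step on $f+r$ with stepsize $1/L$. It costs one round and $m$ calls, and leaves a gap in $\Phi$ of at most $\frac L2\|x^0-x^\star\|^2$. After $k$ further epochs, strong convexity gives

$$\operatorname{err}\le\kappa\,2^{-k}. \tag{5}$$

Together with Theorem 3.3, this shows that the local complexity is $\Theta(T_0\log\frac1\varepsilon)$ whenever $m\nu\le\tilde\kappa$ and $\varepsilon\le1/(2\kappa)$. If also $\lambda\ge L$, then minibatch NEST is optimal in both resources, up to constants, for small $\varepsilon$.

### 4.2 Large local budgets: inexact APGD

The last row of Table 2 is attained by the inexact accelerated proximal method of [1]. Its analysis there assumes bounded iterates. A restarted version does not need that assumption.

**Proposition 4.2.** The expected gap in $F$ can be halved with $O(\sqrt{\lambda/\mu})$ rounds and $O\big((m\sqrt{\lambda/\mu}+\sqrt{m\tilde\kappa})\log(2\lambda/\mu)\big)$ local calls.

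### 4.3 The full trade-off

Let $\mathcal E(R,T)$ be the infimum, over $(R,T)$-algorithms, of the worst-case error over instances of all dimensions.

**Theorem 4.3.** Let $R,T\ge1$, $\Lambda=\log(2mn\tilde\kappa)$ and
$$\Gamma=\min\{R/R_0,\ T/T_0,\ G(R,T)\}.$$
There is an absolute constant $C$ such that

$$
\frac1{32}\exp(-C\Lambda\,\Gamma)\ \le\ \mathcal E(R,T)\ \le\ 2\kappa\exp\Big(-\frac{\Gamma}{C\Lambda^{3/2}}\Big).
$$

We do not know whether the powers of $\Lambda$ can be removed. Like those of [1], our lower bounds are proved only under the span restriction.

## References

[1] F. Hanzely, S. Hanzely, S. Horváth, P. Richtárik. Lower bounds and optimal algorithms for personalized federated learning. NeurIPS, 2020. arXiv:2010.02372.

[2] F. Hanzely, P. Richtárik. Federated learning of a mixture of global and local models. arXiv:2002.05516.

[3] A. Sadiev, E. Borodich, A. Beznosikov, D. Dvinskikh, S. Chezhegov, R. Tappenden, M. Takáč, A. Gasnikov. Decentralized personalized federated learning: Lower bounds and optimal algorithm for all personalization modes. arXiv:2107.07190.

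[4] F. Hanzely, B. Zhao, M. Kolar. Personalized federated learning: A unified framework and universal optimization techniques. TMLR, 2023.

[5] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.

[6] J. D. Lee, Q. Lin, T. Ma, T. Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595.

[7] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[8] H. Hendrikx, F. Bach, L. Massoulié. An optimal algorithm for decentralized finite sum optimization. arXiv:2005.10675.

[9] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. JMLR, 2018.

[10] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. arXiv:1806.07811.

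[11] G. Lan. Gradient sliding for composite optimization. Mathematical Programming, 2016.

[12] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[13] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[14] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[15] G. Lan, Y. Zhou. An optimal randomized incremental gradient method. Mathematical Programming, 2018.

[16] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

# Appendix

## A Table of frequently used notation

| Symbol | Meaning |
|---|---|
| $n$, $m$ | number of clients, and of summands per client |
| $\kappa$, $\tilde\kappa$ | $L/\mu$ and $\tilde L/\mu$ |
| $\nu$ | effective number of clients, see (3) |
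| $R$, $T$ | budgets of rounds and of local calls |
| $\Phi=f+r$, $\Phi^\star$ | the objective $nF$ and its minimum |
| $M$ | $\mu I+\lambda Q$ |
| $D(x,x')$ | $f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle$ |

## B Missing parts for Section 4

Given $N\ge1$, set $J=\lceil\log_2(12N)\rceil$ and $l_*=J-\frac12\log_2\frac{\tilde\kappa}{m\nu}$. The number $l_*$ need not be an integer or lie in $[0,J]$. For $0\le l<J$ define

$$
\eta_l=\frac1{14}\Big(\frac1J+2^{-|l-l_*|/4}\Big),\qquad a_J=3,\qquad a_l=\frac{a_{l+1}}{2-\eta_l}.
$$

Take $B,K,b$ from (4) with $a=a_0$, and put

$$
V_0=16B^{-1},\qquad V_{l+1}=(2+\eta_l)V_l+\frac{2a_l^2}{\eta_l}M^{-1},\qquad b_l=\Big\lceil\frac{\tilde L\operatorname{dg}(V_l)}{2\eta_l^2}\Big\rceil. \tag{6}
$$

Since $2/(1-2^{-1/4})<13$, we have $\sum_l\eta_l\le1$. Hence $\prod_l(1-\eta_l/2)\ge\frac12$ and $\prod_l(1+\eta_l/2)\le2$. We will also use

$$
a_l\le6\cdot2^{l-J},\qquad a_0\le\frac1{2N},\qquad \frac1{14J}\le\eta_l\le\frac17,\qquad \eta_j\ge2^{-|l-j|/4}\eta_l. \tag{7}
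$$

## C Proofs of Theorems 3.1 and 3.3

All instances are built from Nesterov's chain [13]. Its minimizer has a geometric tail, and we bound how far along the chain an algorithm can get.

### C.1 The chain

Given $\sigma,c>0$, define $q=e^{-\theta}\in(0,1)$ by $q+q^{-1}-2=\sigma/c$. Then

$$\theta\le\sqrt{\sigma/c},\qquad q^{-1}\le2+\sigma/c. \tag{8}$$

For $y\in\mathbb R^d$, with the convention $y_0=1$, define the *links*

$$\phi_t(y)=\tfrac12(y_t-y_{t+1})^2\quad(0\le t<d),\qquad \phi_d(y)=\tfrac{1-q}2y_d^2.$$

The function $\frac\sigma2\|y\|^2+c\sum_t\phi_t(y)$ is minimized at $y^\star=(q,q^2,\dots,q^d)$. Indeed, its $t$-th partial derivative there is $q^t[\sigma+c(2-q-q^{-1})]=0$.

Each link is $2$-smooth, and links of equal parity use disjoint coordinates. So any sum of distinct links of equal parity is $2$-smooth, and any sum of distinct links is $4$-smooth.

Let $E_\ell$ be the span of the first $\min\{\ell,d\}$ coordinate vectors. For $y\in E_\ell$,

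$$\nabla\phi_t(y)\in E_\ell\ \ (t<\ell),\qquad\nabla\phi_t(y)\in E_{\ell+1}\ \ (t=\ell),\qquad\nabla\phi_t(y)=0\ \ (t>\ell). \tag{9}$$

Summing a geometric series gives $\operatorname{dist}^2(y^\star,E_\ell)\ge(q^{2\ell}-q^{2d})\|y^\star\|^2$. Suppose $\ell$ is random, $\mathbb E\ell\le\bar\ell$ and $d\ge\bar\ell+1/\theta$. Then Jensen's inequality yields

$$\mathbb E\operatorname{dist}^2(y^\star,E_\ell)\ge\tfrac12e^{-2\theta\bar\ell}\|y^\star\|^2. \tag{10}$$

Below, $\bar\ell$ never depends on $d$, and we always take $d$ this large. Each entry of the minima in Theorems 3.1 and 3.3 has its own construction, and we use the one with the smallest entry.

### C.2 The second entry of (2)

Fix an integer $1\le s\le m$. Put $p=s/m$, $\sigma=\mu$ and $c=\min\{L,p\tilde L\}/8$. For each client $i$ and each $t\ge0$, draw an independent uniform $s$-element subset $U_{it}$ of $\{1,\dots,m\}$. Define

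$$\tilde f_{ij}(y)=\frac\mu2\|y\|^2+\frac cp\sum_{t\le d:\ j\in U_{it}}\phi_t(y). \tag{11}$$

Then $f_i=\frac\mu2\|\cdot\|^2+c\sum_t\phi_t$ for every $i$, so $x_i^\star=y^\star$ for any $\lambda$. The instance is admissible because $\mu+4c\le L$ and $\mu+4c/p\le\tilde L$.

For the analysis, we keep counters $\ell_i$, initially zero, and update them by three rules.

1. In a local call, $\ell_i$ increases by one if $j_i\in U_{i,\ell_i}$. We call this a *hit*.
2. After every $\lceil m/2\rceil$ local calls, all counters increase by one.
3. In a round, all counters are set to their maximum.

By (9), $S_i\subseteq E_{\ell_i}$ at all times. Let the *history* consist of the seed, all past hits and misses, and all sets $U_{it}$ with $t<\ell_i$.

**Lemma C.1.** The history determines the next operation. If it is a local call, each client has a hit with conditional probability at most $2p$.

*Proof.* By (9), the answer to client $i$ is determined by its query, the sets $U_{it}$ with $t<\ell_i$, and whether there is a hit. By induction, the history determines all past answers and hence the next operation.

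Given the history, $U_{i,\ell_i}$ is uniform among the $s$-element sets that avoid the indices tried by client $i$ since its counter took its present value. By rule 2, there are at most $\lceil m/2\rceil-1\le m/2$ such indices. The probability of a hit is thus at most $s/(m/2)$. ∎

Consider $Y=\log_2(\frac1n\sum_i2^{\ell_i})$. It starts at zero, never decreases, and is at least $\frac1n\sum_i\ell_i$. Its increments are bounded as follows.

- A round adds at most $\log_2n$.
- The hits of a local call add at most $\log_2(1+2p)\le3p$ in conditional expectation, by Lemma C.1 and Jensen's inequality.
- Rule 2 adds at most $2T/m\le2pT$ in expectation over the whole run.

Write $R'=R\log_2n$. Summing the increments gives $\mathbb E\frac1n\sum_i\ell_i\le R'+5pT$ at termination. Apply (10) to the counter of a uniformly random client, and use (8):

$$
\operatorname{err}\ge\tfrac12e^{-X},\qquad X=2\sqrt8\,\max\Big\{\frac1{\sqrt\kappa},\frac1{\sqrt{p\tilde\kappa}}\Big\}(R'+5pT).
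$$

If $R'\ge T$, choose $p=1$. Then $X\le12\sqrt8\,R'/\sqrt\kappa$.

Otherwise choose $s=\lfloor mR'/T\rfloor+1$. Then $p\ge\max\{1/m,R'/T\}$ and $R'+5pT\le6(R'+T/m)$. Using these facts and $m\kappa\ge\tilde\kappa$,

$$
\frac{R'+T/m}{\sqrt\kappa}\le\frac{R'}{\sqrt\kappa}+\frac{T}{\sqrt{m\tilde\kappa}},\qquad
\frac{R'+T/m}{\sqrt{p\tilde\kappa}}\le\sqrt{\frac{R'T}{\tilde\kappa}}+\frac{T}{\sqrt{m\tilde\kappa}}.
$$

In both cases $X\le12\sqrt8\,G(R',T)\le34\,G(R',T)$. ∎

### C.3 The first entry of (2)

As in [1, 7], we split the links by parity. Let $\omega(t)=\lambda t/(\lambda+t)$, $\sigma=\omega(\mu)$ and $c=(\omega(L)-\omega(\mu))/6$. Divide the clients into groups $0$ and $1$ of sizes $n_0,n_1\ge n/3$. For client $i$ in group $k$, put

$$
h_i(z)=\frac\sigma2\|z\|^2+\frac{cn}{n_k}\sum_{t\equiv k\ (\mathrm{mod}\ 2)}\phi_t(z),\qquad
\tilde f_{ij}(y)=f_i(y)=\max_z\Big\{h_i(z)-\frac\lambda2\|z-y\|^2\Big\}.
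$$

The Hessian $H_i$ of $h_i$ has spectrum in $[\omega(\mu),\omega(L)]\subset(0,\lambda)$. Thus $f_i$ is a quadratic whose Hessian $\omega^{-1}(H_i)$ has spectrum in $[\mu,L]$. Moreover,

$$\min_y\Big\{f_i(y)+\frac\lambda2\|y-z\|^2\Big\}=h_i(z),$$

with the minimum attained at $y=z-\nabla h_i(z)/\lambda$.

Since $\sum_i\|x_i-\bar x\|^2=\min_z\sum_i\|x_i-z\|^2$, the mean $\bar x^\star$ minimizes $\frac1n\sum_ih_i$. Therefore

$$\bar x^\star=y^\star,\qquad x_i^\star=(I-H_i/\lambda)y^\star-\nabla h_i(0)/\lambda.$$

By (8), $c/q\le2c+\sigma\le\lambda$. Hence $\|\nabla h_i(0)\|/\lambda\le3c/\lambda\le3q\le3\|y^\star\|$, and so $\|x^\star\|^2\le16n\|y^\star\|^2$.

The function $f_i$ separates over the same groups of coordinates as $h_i$. Its linear term involves only the first coordinate, and vanishes in group $1$. So in group $k$, $\nabla f_i$ maps $E_\ell$ into itself whenever $\ell\not\equiv k\pmod 2$. By induction, all $S_i$ lie in $E_{j+1}$ between rounds $j$ and $j+1$.

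Finally, $\|\hat x-x^\star\|^2\ge n\|\frac1n\sum_i\hat x_i-y^\star\|^2$, so (10) gives $\operatorname{err}\ge\frac1{32}e^{-2\theta(R+1)}$. Here

$$\theta^2\le\frac\sigma c=\frac{6\mu(\lambda+L)}{\lambda(L-\mu)}\le\frac{24}{R_0^2}.$$

As $2\sqrt{24}<10$, Theorem 3.1 follows. ∎

### C.4 Proof of Theorem 3.3

For the first entry, take (11) with $p=1$. By (9), each local call uncovers at most one new coordinate, and a round uncovers none. Apply (10) with $\bar\ell=T$ and $\theta\le\sqrt{8/\kappa}$.

For the other two entries, we give each client a chain of its own. A model is now $y=(y^{(1)},\dots,y^{(n)})\in(\mathbb R^d)^n$. Take $s=1$, $c=\tilde L/(8m)$ and $\sigma=\nu\mu$, and define

$$\tilde f_{ij}(y)=\frac\mu2\|y\|^2+cm\sum_{t\le d:\ j\in U_{it}}\phi_t(y^{(i)}).$$

This is admissible because $\mu+4cm\le\tilde L$ and $\mu+4c\le L$.

The problem separates over the $n$ parts of the model. In part $i$, fix client $i$'s copy to be $w$ and minimize over the other clients' copies. By (3), the minimum of $\frac12\|\cdot\|_M^2$ under this constraint is $\frac{\nu\mu}2\|w\|^2$. It is attained when all other copies equal $\frac{\lambda}{\lambda+n\mu}w$. What remains is the chain with $\sigma=\nu\mu$. At the optimum, every copy of every part is therefore a multiple of $y^\star$, and all parts have the same total norm.

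Use counters with rules 1 and 2 only. No client other than $i$ can extend the support in part $i$. Hence part $i$ of every vector held by any client lies in $E_{\ell_i}$, regardless of communication. Lemma C.1 holds with the same proof, and gives $\mathbb E\ell_i\le2T/m+2T/m$.

By (10), $\operatorname{err}\ge\frac12e^{-8\theta T/m}$. Since $\sigma/c=8m\nu/\tilde\kappa$, the two bounds in (8) give the two remaining entries. ∎

## D Proofs for Section 4

### D.1 Towards the proof of Theorem 4.1

**Lemma D.1.** Let $e$ be the error of $\operatorname{Diff}_b(x,x')$, and let $V\succeq0$ be such that $\operatorname{dg}(V)$ is defined. Then $\mathbb Ee=0$ and
$$\mathbb E\|e\|_V^2\le\frac{2\tilde L\operatorname{dg}(V)}{b}D(x,x').$$

*Proof.* If $b\ge m$, then $e=0$. Otherwise the blocks $e_i$ are independent and centered, so $\mathbb E\|e\|_V^2=\operatorname{dg}(V)\sum_i\mathbb E\|e_i\|^2$. Next,
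$$\mathbb E\|e_i\|^2\le\frac1{bm}\sum_j\|\nabla\tilde f_{ij}(x_i')-\nabla\tilde f_{ij}(x_i)\|^2.$$
By convexity and smoothness, each squared norm is at most $2\tilde L$ times the Bregman divergence of $\tilde f_{ij}$ at $(x_i,x_i')$. ∎

We regard an inexact input $g$ as the exact gradient of a tilted function. For a vector $\xi$, write $f_\xi=f+\langle\xi,\cdot\rangle$ and $\Phi_\xi=f_\xi+r$. Tilting changes neither $D$ nor $\operatorname{Diff}$. For a comparison point $u$, put

$$\Psi_\xi(A,x,z)=A\big(\Phi_\xi(x)-\Phi_\xi(u)\big)+\tfrac12\|z-u\|_M^2.$$

**Definition.** A randomized map $(A,x,z,g)\mapsto(x^+,z^+)$ is an *$(a,V)$-step* if, for all $1\le A\le4-a$ and all fixed $x,z,g,u$,

$$\mathbb E\big[\Psi_\xi(A+a,x^+,z^+)+\|\delta\|_{V^{-1}}^2\big]\le\Psi_\xi(A,x,z), \tag{12}$$

where $\xi=g-\nabla f(x)$ and $\delta=(A+a)x^+-Ax-az$.

The vector $\delta$ measures how the change in potential reacts to a change of tilt.

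**Lemma D.2.** Suppose that $a\le1$ and

$$2\lambda Q\preceq B\preceq \frac{M}{2a^2},\qquad KB\succeq2LI,\qquad b\ge\frac{4\tilde L\operatorname{dg}(B^{-1})}{K}.$$

Then $\operatorname{Step}_0$ is an $(a,16B^{-1})$-step.

*Proof.* Put $\tau=a/(A+a)\le\frac12$, $w=(1-\tau)x+\tau u$, $H=KB$, and

$$\rho(v)=r(y)+\langle\lambda Qy,v-y\rangle+\tfrac12\|v-y\|_B^2.$$

Since $B\succeq2\lambda Q$,

$$r(v)+\tfrac14\|v-y\|_B^2\le\rho(v)\le r(v)+\tfrac12\|v-y\|_B^2. \tag{13}$$

The point $v^{k+1}$ minimizes $\langle g^k,\cdot\rangle+\rho+\frac12\|\cdot-v^k\|_H^2$, a quadratic with Hessian $B+H$. Therefore

$$
\langle g^k,v^{k+1}-w\rangle+\rho(v^{k+1})+\tfrac12\|v^{k+1}-v^k\|_H^2+\tfrac12\|v^{k+1}-w\|_{B+H}^2=\rho(w)+\tfrac12\|v^k-w\|_H^2. \tag{14}
$$

Write $g^k=\nabla f_\xi(v^k)+e$. Smoothness, $H\succeq2LI$, and the inequality $-\langle e,\zeta\rangle\le\frac14\|\zeta\|_H^2+\|e\|_{H^{-1}}^2$ give

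$$
\begin{aligned}
f_\xi(v^{k+1})\le{}&f_\xi(v^k)+\langle\nabla f_\xi(v^k),w-v^k\rangle+\langle e,w-v^k\rangle+\|e\|_{H^{-1}}^2\\
&+\langle g^k,v^{k+1}-w\rangle+\tfrac12\|v^{k+1}-v^k\|_H^2.
\end{aligned}
$$

The first two terms on the right sum to at most $(1-\tau)[f_\xi(x)-D(x,v^k)]+\tau f_\xi(u)$. By Lemma D.1, the next two have conditional expectation at most $\frac12D(x,v^k)\le(1-\tau)D(x,v^k)$. Substituting (14) for the last two, we obtain

$$
\begin{aligned}
&\mathbb E\big[f_\xi(v^{k+1})+\rho(v^{k+1})+\tfrac12\|v^{k+1}-w\|_{B+H}^2\big]\\
&\qquad\le(1-\tau)f_\xi(x)+\tau f_\xi(u)+\rho(w)+\tfrac12\mathbb E\|v^k-w\|_H^2.
\end{aligned}
$$

Average over $k$. The $H$-terms telescope, and (13) and convexity yield

$$
\begin{aligned}
&\mathbb E\big[\Phi_\xi(x^+)+\tfrac14\|x^+-y\|_B^2+\tfrac12\|x^+-w\|_B^2+\tfrac12\|v^K-w\|_B^2\big]\\
&\qquad\le(1-\tau)\Phi_\xi(x)+\tau\Phi_\xi(u)+\|y-w\|_B^2.
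\end{aligned} \tag{15}
$$

Let $\hat v=(x^++v^K)/2$. The last two terms on the left of (15) sum to at least $\|\hat v-w\|_B^2$. Let $\pi=2B(y-\hat v)$, so that $z^+=z-aM^{-1}\pi$. Using $y-w=\tau(z-u)$ and $\frac14B^{-1}\succeq\frac{a^2}2M^{-1}$,

$$
\begin{aligned}
(A+a)\big(\|y-w\|_B^2-\|\hat v-w\|_B^2\big)&=a\langle\pi,z-u\rangle-\tfrac{A+a}4\|\pi\|_{B^{-1}}^2\\
&\le a\langle\pi,z-u\rangle-\tfrac{a^2}2\|\pi\|_{M^{-1}}^2\\
&=\tfrac12\|z-u\|_M^2-\tfrac12\|z^+-u\|_M^2.
\end{aligned}
$$

Finally, $\delta=(A+a)(x^+-y)$ and $A+a\le4$, so $\frac{A+a}4\|x^+-y\|_B^2\ge\frac1{16}\|\delta\|_B^2$. Multiplying (15) by $A+a$ proves (12). ∎

**Lemma D.3.** If $\operatorname{Step}_l$ is an $(a_l,V_l)$-step, then $\operatorname{Step}_{l+1}$ is an $(a_{l+1},V_{l+1})$-step.

*Proof.* Drop the subscript $l$, and let $\delta_1,\delta_2$ be the vectors $\delta$ of the two recursive calls. Their weights are admissible, because $A'\ge A\ge1$ and $A'+a=A+a_{l+1}\le4$.

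*The first call and the damping.* Bound $\Phi_\xi(x^1)$ and $\Phi_\xi(x)$ from below by the tangent at $x'$, keeping the extra term $D(x,x')$ for the latter. Expand the squared distance of $z'$ from $u$. Since $A\ge1$, this gives

$$
\begin{aligned}
&\Psi_\xi(A',x',z')+\eta D(x,x')+\tfrac{\eta(1-\eta)}2\|z^1-z\|_M^2\\
&\qquad\le(1-\eta)\Psi_\xi(A+a,x^1,z^1)+\eta\Psi_\xi(A,x,z).
\end{aligned}
$$

With (12) for the first call, we get

$$
\mathbb E\big[\Psi_\xi(A',x',z')+\eta D(x,x')+\tfrac{\eta(1-\eta)}2\|z^1-z\|_M^2+(1-\eta)\|\delta_1\|_{V^{-1}}^2\big]\le\Psi_\xi(A,x,z). \tag{16}
$$

*The second call.* Condition on the first call, and let $e$ be the sampling error in line 3. The second call has tilt $g'-\nabla f(x')=\xi+e$. Replacing $\xi$ by $\xi+e$ changes $\Psi_\xi(A'+a,x^+,z^+)-\Psi_\xi(A',x',z')$ by exactly $\langle e,\delta_2+a(z'-u)\rangle$.

Apply (12) conditionally on $e$, then average over $e$, using $\mathbb E\langle e,z'-u\rangle=0$:

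$$\mathbb E\big[\Psi_\xi(A'+a,x^+,z^+)+\|\delta_2\|_{V^{-1}}^2+\langle e,\delta_2\rangle\big]\le\Psi_\xi(A',x',z').$$

Now $-\langle e,\delta_2\rangle\le\eta\|\delta_2\|_{V^{-1}}^2+\frac1{4\eta}\|e\|_V^2$. By Lemma D.1 and (6), $\frac1{4\eta}\mathbb E\|e\|_V^2\le\eta D(x,x')$. Hence

$$\mathbb E\big[\Psi_\xi(A'+a,x^+,z^+)+(1-\eta)\|\delta_2\|_{V^{-1}}^2\big]\le\Psi_\xi(A',x',z')+\eta D(x,x'). \tag{17}$$

*Combining the calls.* Line 2 gives $A'x'=Ax+(1-\eta)(\delta_1+az)$. The vector $\delta$ of the whole step is therefore

$$\delta=(1-\eta)\delta_1+\delta_2+(1-\eta)a(z^1-z).$$

For positive definite $W_k$ we have $\|\sum_k\zeta_k\|^2_{(\sum_kW_k)^{-1}}\le\sum_k\|\zeta_k\|^2_{W_k^{-1}}$. This follows from $\|\zeta\|_{W^{-1}}^2=\max_v\{2\langle\zeta,v\rangle-\|v\|_W^2\}$. Apply it to the three terms of $\delta$ with

$$W_1=(1-\eta)V,\qquad W_2=\frac{V}{1-\eta},\qquad W_3=\frac{2(1-\eta)a^2}{\eta}M^{-1}.$$

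Since $\eta\le\frac12$, we have $W_1+W_2+W_3\preceq V_{l+1}$. Thus

$$\|\delta\|^2_{V_{l+1}^{-1}}\le(1-\eta)\|\delta_1\|_{V^{-1}}^2+(1-\eta)\|\delta_2\|_{V^{-1}}^2+\tfrac{\eta(1-\eta)}2\|z^1-z\|_M^2.$$

Taking the full expectation in (17) and adding (16) proves the lemma. ∎

### D.2 Proof of Theorem 4.1

*Convergence.* By (7), $a_0\le1/(2N)$. In the minibatch variant this gives $B\succeq2\kappa M\succeq2LI+2\lambda Q$. In the local variant it gives $B\succeq2\lambda I$, and (4) gives $KB\succeq4\tilde LI$. The other hypotheses of Lemma D.2 follow directly from (3), (4) and $M\succeq\mu I$.

By Lemmas D.2 and D.3, $\operatorname{Step}_J$ is a $(3,V_J)$-step. Use (12) with $A=1$, $z=x$, $\xi=0$ and $u=x^\star$:

$$4\,\mathbb E[\Phi(x^+)-\Phi^\star]\le\Phi(x)-\Phi^\star+\tfrac12\|x-x^\star\|_M^2\le2(\Phi(x)-\Phi^\star).$$

*Rounds.* Only the $2^J<24N$ executions of $\operatorname{Step}_0$ communicate, and each uses at most two rounds.

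*Local calls.* Write $S=\sqrt{m\tilde\kappa/\nu}$. The initial gradient costs $m$ calls. The executions of $\operatorname{Step}_0$ cost $O(N+\tilde\kappa/N)$ in total in the local variant. In the minibatch variant they cost

$$O\Big(N+\min\Big\{Nm,\frac{\tilde\kappa}{N\nu}\Big\}\Big)=O(N+S).$$

It remains to count line 3 of Algorithm 2. Unrolling (6) and using (3) and (7),

$$
\operatorname{dg}(V_l)=O\Big(2^l\operatorname{dg}(V_0)+\sum_{j<l}\frac{2^{l-j}4^{j-J}}{\eta_j\nu\mu}\Big)
=O\Big(\chi\,\frac{2^l}{N^2\mu}+\frac{4^{l-J}}{\eta_l\nu\mu}\Big).
$$

Here $\chi=1$ in the local variant. In the minibatch variant $\chi=0$, because $\operatorname{dg}(V_0)=O(4^{-J}/(\nu\mu))$ is absorbed by the second term.

The batch size $b_l$ is used $2^{J-l-1}$ times. Up to a constant, the total cost of line 3 is therefore at most

$$
\sum_{l<J}\Big(2^{J-l}+\chi\,\frac{\tilde\kappa}{N\eta_l^2}+\min\Big\{2^{J-l}m,\ \frac{2^{l-J}\tilde\kappa}{\nu\eta_l^3}\Big\}\Big).
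$$

The first two terms sum to $O(N+\chi J^3\tilde\kappa/N)$. By the definition of $l_*$, the minimum equals $S\min\{2^{l_*-l},2^{l-l_*}\eta_l^{-3}\}$. Since $\eta_l^{-3}=O(2^{3|l-l_*|/4})$, this is $O(S\,2^{-|l-l_*|/4})$, and its sum over $l$ is $O(S)$. ∎

### D.3 Proof of Proposition 4.2

We use the following result on Katyusha [9, Theorem 2.1]. Consider an average of $m$ convex $\tilde L$-smooth functions plus a $\gamma$-strongly convex term with a computable proximal map. For $\zeta\le\frac12$, the expected optimality gap can be reduced to $\zeta$ times its initial value with $O((m+\sqrt{m\tilde L/\gamma})\log\frac1\zeta)$ summand gradients.

Put $N=\lceil3\sqrt{\lambda/\mu}\rceil$, $a=3/N$ and $s=1/(8N)$. Start with $A=1$ and $z=x$, and perform $N$ iterations of the following form. Set

$$A^+=A+a,\qquad\tau=a/A^+,\qquad\gamma=\mu A^+/a^2\ge\lambda,\qquad y=(1-\tau)x+\tau z,$$

$$h(v)=f(v)+r(y)+\langle\lambda Qy,v-y\rangle+\tfrac\gamma2\|v-y\|^2.$$

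Then $\Phi\le h\le\Phi+\frac\gamma2\|\cdot-y\|^2$. After one round, $h$ can be minimized separately by the clients. Each runs Katyusha from $x_i$ with $\zeta=s^2/36$, which produces $x^+$. The proximal term is an isotropic quadratic, so Assumption 3.1 is respected. Set $z^+=z+(x^+-y)/\tau$.

For the analysis, let $x^\circ$ minimize $h$, and put

$$\Delta=h(x^+)-h(x^\circ),\qquad w=(1-\tau)x+\tau x^\star,\qquad P=A(\Phi(x)-\Phi^\star)+\tfrac\mu2\|z-x^\star\|^2.$$

We have $A^+\gamma\tau^2=\mu$, $y-w=\tau(z-x^\star)$ and $x^+-w=\tau(z^+-x^\star)$. Strong convexity of $h$ gives

$$A^+\big[h(x^\circ)-\Phi^\star+\tfrac\gamma2\|x^\circ-w\|^2\big]\le A^+[h(w)-\Phi^\star]\le P.$$

Also $h(x^\circ)\ge\Phi^\star$ and $\frac\gamma2\|x^+-x^\circ\|^2\le\Delta$. By Young's inequality, the next potential satisfies

$$P^+\le(1+s)P+4(2+1/s)\Delta.$$

The initial gap of the subproblem is
$$h(x)-h(x^\circ)\le\Phi(x)-\Phi^\star+\tfrac\mu2\|x-z\|^2\le3P.$$
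Hence $\mathbb E\Delta\le s^2P/12$ and $\mathbb EP^+\le(1+2s)P$.

After $N$ iterations $A=4$, and the initial potential is at most twice the initial gap. The expected gap has thus been multiplied by at most $e^{1/4}/2$. Two such passes halve it, at the stated cost. ∎

### D.4 Proof of Theorem 4.3

The lower bound follows from Theorems 3.1 and 3.3. Indeed, $R+1\le2R$, $G(R\log_2n,T)\le G(R,T)\log_2n$, and the minimum in Theorem 3.3 is $O(\Lambda T/T_0)$.

For the upper bound, put $R_1=R/\Gamma$ and $T_1=T/\Gamma$. Since $G$ is homogeneous of degree one,

$$R_1\ge R_0,\qquad T_1\ge T_0,\qquad G(R_1,T_1)\ge1.$$

We claim that the expected gap can be halved with $O(\Lambda^{3/2}R_1)$ rounds and $O(\Lambda^{3/2}T_1)$ local calls.

*Case 1: $R_1\ge\sqrt\kappa/3$.* Use Theorem 4.1(a).

In the remaining cases $R_0\le R_1<\sqrt\kappa/3$, so $R_0=\sqrt{\lambda/\mu}$.

*Case 2: $R_1T_1\ge\tilde\kappa/9$.* Use Theorem 4.1(b) with $N=\Lambda^{3/2}R_1$. Then $N\le\Lambda^{3/2}\sqrt\kappa\le\Lambda^{3/2}T_1$ and $\log(2N)=O(\Lambda)$. Consequently $\tilde\kappa\log^3(2N)/N=O(\Lambda^{3/2}T_1)$.

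*Case 3: $R_1T_1<\tilde\kappa/9$.* The first two terms of $G(R_1,T_1)$ are below $\frac13$, so $T_1\ge\sqrt{m\tilde\kappa}/3$. It follows that
$$\sqrt{\lambda/\mu}\le R_1<\frac{\tilde\kappa}{9T_1}\le\sqrt{\tilde\kappa/m}.$$
Proposition 4.2 then uses $O(R_1)$ rounds and $O(\Lambda\sqrt{m\tilde\kappa})=O(\Lambda T_1)$ local calls.

This proves the claim. Let $k=\lfloor\Gamma/(C'\Lambda^{3/2})\rfloor$ for a large absolute constant $C'$. If $k=0$, return $x^0$. Otherwise the budgets cover the initial proximal gradient step and $k$ halvings. In both cases $\operatorname{err}\le\kappa2^{-k}$, as in (5), which gives the upper bound. ∎
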